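# How Well Can a Local Region Be Chosen? Limits of Efficient Localized Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far efficient algorithms can improve localized inference, which answers a marginal query from a small region and bounds the error that the rest of the graph can cause. Consider Ising models with Dobrushin coefficient at most $c\le 1/2$, and let $s=1/\log_2(1/c)$. For every such $c$, already on graphs of degree three and for inverse-polynomial $\varepsilon$, it is NP-hard to tell whether a given region has error at most $\varepsilon$ or every region of comparable size has error above $\varepsilon^{1-\Omega(s)}$. The smallest region with error $\varepsilon$ cannot be approximated within $2^{(\log(1/\varepsilon))^{1-\eta}}$, for any $\eta>0$, unless NP has quasi-polynomial algorithms. If sparse random 3-XOR instances are hard to refute, it cannot be approximated within $\varepsilon^{-\Omega(s^2)}$. We also give an error bound and an expansion algorithm that attain the exponents $s$ and $s^2$, up to factors depending only on the degree.

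## 1 Introduction

Computing marginals is a basic task in graphical models, and it is intractable in general. When correlations decay with distance, however, the marginal of one variable is nearly determined by the parameters around it. A query can then be answered without reading the whole model.

Chen, Peng and Liu (2017) developed this observation into a method. Using Dobrushin's comparison theorem, they show that a ball of $\varepsilon^{-O(s)}$ nodes gives accuracy $\varepsilon$ on bounded-degree graphs. They also derive an error bound for an arbitrary region, and they grow the region greedily to reduce that bound. They close by asking for tighter bounds and better expansion algorithms. Both questions have a natural benchmark: each region has a best possible error bound, and each accuracy has a smallest region that guarantees it.

In this work, we show how closely an efficient algorithm can approach these benchmarks.

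| | Dobrushin's bound | Our algorithm | Our lower bound |
|---|---|---|---|
| Bound reported when the best bound is at most $\varepsilon$ | can be $\Omega(1)$ | $\varepsilon^{1-O(s)}$ | $\varepsilon^{1-\Omega(s)}$, if P $\ne$ NP |
| Region size divided by the optimum | $\varepsilon^{-\Theta(s)}$ | $\varepsilon^{-O(s^2)}$ | $\varepsilon^{-\Omega(s^2)}$, if random 3-XOR is hard to refute |

The lower bounds hold for arbitrarily weak interactions, and at accuracies where the marginal itself can be computed in polynomial time. The difficulty therefore lies in recognizing that a region is sufficient. To prove this, we show that weakly coupled Ising models of degree three can evaluate averages and products exactly, up to a known attenuation. The boundary condition of a region then plays the role of an assignment to a system of parity constraints.

**Related Work.** Draper and Hanks (1994), Ihler (2007) and Mooij and Kappen (2008) bound a marginal from part of a model, and Chechetka and Guestrin (2010) focus message passing on a query. Under correlation decay, marginals can be approximated deterministically (Weitz, 2006) or by local sampling (Anand and Jerrum, 2022; Liu et al., 2025; Chen et al., 2026). These methods are not compared with the best region for the given instance.

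The closest hardness results we know concern multiplicative approximation of Ising correlations (Goldberg and Jerrum, 2019), influence maximization at low temperature (Chen and Mossel, 2024), and small sets of inputs that nearly determine a Boolean circuit (Wäldchen et al., 2021). We know of no earlier hardness result for certifying or choosing a region under Dobrushin's condition at inverse-polynomial accuracy.

Our proofs use several known ideas. Hidden-spin gadgets go back to Fisher (1959), and expanders on the occurrences of a variable to Papadimitriou and Yannakakis (1991). Parity gaps are amplified along expander walks by Håstad and Venkatesh (2004), and in an argument of Rozenman and Wigderson developed by Ta-Shma (2017). Our algorithm combines the backward exploration of a Gibbs sampler (see Feng et al., 2023) with Nisan's (1991) construction of certificates from disjoint sensitive blocks.

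## 2 Background on Graphical Models

An Ising model on a graph $G=(V,E)$ with $n$ nodes is the distribution
$$\mu(x)\propto\exp\Big(\sum_{\langle j\,k\rangle\in E}J_{jk}x_jx_k+\sum_j h_jx_j\Big),\qquad x\in\{-1,+1\}^V.$$
Let $C_{jk}$ be the largest change in $\mu(x_j=1\mid x_{V\setminus j})$ that flipping $x_k$ can cause. Then $C_{jk}\le|J_{jk}|$. The *Dobrushin coefficient* is $\max_j\sum_kC_{jk}$. We write $\mathcal I(d,c)$ for the Ising models with maximum degree at most $d$ and Dobrushin coefficient at most $c$.

Throughout, $d\ge3$ and a rational $c\in(0,1/2]$ are fixed, $0<\varepsilon\le1/2$, and $\log$ has base two. We put
$$s=\frac1{\log(1/c)}.$$
A *pinning* is an assignment to a subset of the nodes, on which we condition. An algorithm is *efficient* if it is deterministic and runs in time polynomial in the input length and $1/\varepsilon$.

## 3 Localized Inference and Certified Error

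Fix a query node $i$. A *region* is a set $\alpha\subseteq V$ that contains $i$, and $\beta=V\setminus\alpha$. We define the *certified error* of $\alpha$ and the optimal region size by
$$\operatorname{err}(\alpha)=\max_{\sigma,\sigma'}\big|\mu(x_i=1\mid x_\beta=\sigma)-\mu(x_i=1\mid x_\beta=\sigma')\big|,$$
$$K(\varepsilon)=\min\{|\alpha|:\operatorname{err}(\alpha)\le\varepsilon\}.$$

To see why this is the right benchmark, call the fields in $\alpha$ and the couplings of the edges meeting $\alpha$ the *local data*. Suppose that an estimate and an error bound are computed from the local data and are valid whatever the other parameters are. Corollary 2 of Chen et al. (2017) is a bound of this kind. Sending the fields in $\beta$ to $\pm\infty$ shows that any such bound is at least $\operatorname{err}(\alpha)/2$. The midpoint of the range of conditional marginals attains this value.

A marginal conditioned on part of $\beta$ is an average of marginals conditioned on all of $\beta$. Hence, for any two pinnings $\tau,\tau'$ of subsets of $\beta$, possibly empty,
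$$|\mu(x_i=1\mid\tau)-\mu(x_i=1\mid\tau')|\le\operatorname{err}(\alpha).\tag{1}$$

Dobrushin's bound adds up absolute influences, so it does not detect cancellation.

**Proposition 1.** *For every $\varepsilon$ there is a model in $\mathcal I(3,c)$ in which a three-node region has certified error zero, while the dropping-out bound in Corollary 2 of Chen et al. (2017) exceeds $\varepsilon$ on every region with fewer than $(2\varepsilon)^{-s/3}/16$ nodes.*

Thus even an exact minimization of that bound can lose a factor $\varepsilon^{-\Omega(s)}$ in size. Taking the whole ball loses at most $\varepsilon^{-O(s)}$. The next two sections show how much of this loss can be avoided. All proofs are in the appendix.

## 4 Lower Bounds

### 4.1 Parity Systems

A *system* $\mathcal E$ is a list of $M$ terms $e=(b_e;e_1,e_2,e_3)$. Here $b_e=\pm1$, and the variables $e_1,e_2,e_3$ come from three disjoint sets, one for each position. Put
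$$P(z)=\frac1M\sum_e b_ez_{e_1}z_{e_2}z_{e_3},\qquad \operatorname{val}(\mathcal E)=\max_{\|z\|_\infty\le1}P(z).$$
The maximum is attained at a sign vector, and it equals $\max|P|$.

Consider a 3-XOR instance with three distinct variables per equation, in which the best assignment satisfies a fraction $(1+\rho)/2$ of the equations. Take three copies of the variables and list each equation in all six orders. The resulting system has $\rho\le\operatorname{val}\le\frac92\rho$, by the polarization identity for cubic forms. Two published theorems therefore take the following form.

- **(H)** For every constant $g>2$, it is NP-hard to distinguish $\operatorname{val}\ge1/2$ from $\operatorname{val}\le1/g$ (Håstad, 2001).
- **(HV)** Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$, no polynomial-time algorithm approximates $\operatorname{val}$ within a factor $2^{(\log M)^{1-\eta}}$, for any $\eta>0$ (Håstad and Venkatesh, 2004; see also Khot and Naor, 2008).

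One of our results uses a stronger assumption.

**Hypothesis 1.** *For some $\eta\in(0,1)$, no polynomial-time algorithm distinguishes $\operatorname{val}\ge1/2$ from $\operatorname{val}\le M^{-\eta}$.*

This follows from the usual assumption that sparse random 3-XOR is hard to refute strongly. A random instance with $N$ variables and $N^{1+\gamma}$ equations has $\rho\le2N^{-\gamma/2}$ with high probability, by Hoeffding's inequality and a union bound. If Hypothesis 1 failed, then for every $\gamma>0$ we could certify, on almost all such instances, that no assignment satisfies three quarters of the equations. Known polynomial-time algorithms need $\gamma\ge1/2$ (Allen et al., 2015), and constant-degree sum-of-squares proofs fail below that value (Schoenebeck, 2008).

### 4.2 Hardness of Certifying and Choosing a Region

**Theorem 1.** *There is an absolute constant $a>0$ such that the following problem is NP-hard for every $c$ and every constant $R\ge1$. Given an $n$-node model in $\mathcal I(3,c)$, a query, a region $\alpha_0$ and $\varepsilon\ge n^{-1/(as)}$, distinguish between these cases:*

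1. *$\operatorname{err}(\alpha_0)\le\varepsilon$;*
2. *every region with at most $R|\alpha_0|$ nodes has certified error greater than $\varepsilon^{1-as}$.*

**Corollary 1.** *Unless $\mathrm P=\mathrm{NP}$, no efficient algorithm does either of the following on $\mathcal I(3,c)$:*

1. *compute an upper bound on $\operatorname{err}(\alpha)$ that is at most $\varepsilon^{1-as}$ whenever $\operatorname{err}(\alpha)\le\varepsilon$;*
2. *find a region with $O(K(\varepsilon))$ nodes and certified error at most $\varepsilon^{1-as}$.*

Indeed, the bound computed for $\alpha_0$, or the size of the region found, would separate the two cases of Theorem 1.

Stronger assumptions exclude much larger losses in size. We say that an algorithm has *ratio* $R(\varepsilon)$ if it always returns a region with certified error at most $\varepsilon$ and at most $R(\varepsilon)K(\varepsilon)$ nodes.

**Theorem 2.** *The following hold on $\mathcal I(3,c)$ for every $c$.*

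1. *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$, no efficient algorithm has ratio $2^{(\log(1/\varepsilon))^{1-\eta}}$, for any $\eta>0$.*
2. *Under Hypothesis 1, there is $a'>0$, independent of $c$, such that no efficient algorithm has ratio $\varepsilon^{-a's^2}$. This remains true if its region may have certified error $\varepsilon^{1-a's}$.*

### 4.3 The Construction

**Gates.** We first build a Bayesian network of $\pm1$ spins. Its inputs are independent and uniform. Every other spin $x_v$ is a gate with one parent $j$ or two parents $j,k$. Its conditional mean given its parents is
$$\pm\theta x_j\ \ (\text{copy}),\qquad \theta\,\frac{x_j+x_k}{2}\ \ (\text{average}),\qquad\text{or}\qquad\theta x_jx_k\ \ (\text{product}).$$
We follow three wiring rules. Each parent of a two-input gate is a copy gate with no other child. A two-input gate has at most one child. Every spin has at most two children.

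**Lemma 1.** *There is $\theta\in[c^{20},2^{-18}]$, depending only on $c$, such that every such network is a marginal of an Ising model of degree at most three with $|J_{jk}|\le c/3$. The model has four additional hidden spins for each product gate.*

The representation is exact, so no error terms accumulate in a large network.

**Averaging trees.** The root of an averaging tree is at level $0$. Each node at level $k$, other than a leaf, is the average gate of copies of two nodes at level $k+1$. The mean of the root is then $\theta^{2k}$ times the average of the means at level $k$.

**Mixing blocks.** Let $g\ge16$ and $q=C_0\lceil\log g\rceil$, for a large absolute integer $C_0$. For every $N$ we can construct a symmetric stochastic $N\times N$ matrix $A_N$, with entries that are multiples of $2^{-q}$, such that
$$\big\|A_N-\tfrac1N\mathbf 1\mathbf 1^{\top}\big\|_{2\to2}\le g^{-2}.\tag{2}$$
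To do so, take a constant-degree expander on $N$ vertices (see Dinur, 2007, Section 2), add loops to make the degree a power of two, and raise it to a suitable power.

A mixing block has $N$ incoming spins. Each is copied once, and this copy is spread by a binary tree of copies to $2^q$ leaves. These leaves serve as the leaves of $N$ averaging trees of height $q$, where tree $j$ receives $2^q(A_N)_{jk}$ copies of spin $k$. The block has $O(N2^q)$ spins, and it multiplies the vector of means by $\theta^{3q+1}A_N$.

**The network.** Given a system $\mathcal E$ and integers $t,L\ge1$, we build $t$ stages. An *occurrence* is a pair $o=(e,p)$ with $p\in\{1,2,3\}$, and it belongs to the variable $e_p$. Each stage is built as follows.

1. For each occurrence, create a *control tree*: an averaging tree of height $q+L$ whose leaves are fresh inputs.
2. For each variable, pass the roots of the control trees of its occurrences through a mixing block.
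3. For each term $e$, multiply the three outputs belonging to $(e,1),(e,2),(e,3)$, with the sign $b_e$ placed on one of the intervening copy gates.
4. Except in the first stage, multiply the result by output $e$ of a mixing block applied to the $M$ results of the previous stage.

The query $i$ is the root of an averaging tree over the $M$ results of stage $t$, padded with fresh inputs to the next power of two. We convert the network to an Ising model by Lemma 1.

The region $\alpha_0$ contains all spins except the level-$q$ nodes of the control trees and their ancestors in the network. For an absolute constant $C_1\ge1$,
$$|\alpha_0|\le C_1tM2^q.\tag{3}$$

We write $\langle w\rangle$ for the average of the entries of a vector, and $H$ for the block-diagonal matrix formed by the mixing matrices in step 2.

**Lemma 2.** *For each stage $\ell$, choose $0\le L_\ell\le L$ and pin some nodes at level $q+L_\ell$ of its control trees. Let $y^\ell_o$ be the average value on that level of tree $o$, counting unpinned nodes as $0$. Define*
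$$\chi^\ell_e=b_e\prod_{p=1}^3(Hy^\ell)_{(e,p)},\qquad w^0=\mathbf 1,\qquad w^\ell_e=\chi^\ell_e\,(A_Mw^{\ell-1})_e .$$
*Then*
$$\mathbb E[x_i\mid\text{pinning}]=\Lambda\,\theta^{6\sum_\ell L_\ell}\,\langle w^t\rangle,\tag{4}$$
*where $\Lambda=\theta^\kappa M2^{-\lceil\log M\rceil}$, and the integer $\kappa$ satisfies $q\le\kappa=O(tq+\log M)$ and depends only on $t,q,M$. If the pinned values are independent and random, (4) holds on average, with each value replaced by its mean. Moreover, if $\bar y^\ell$ assigns to each variable the average of $y^\ell$ over its occurrences, then*
$$|\langle\chi^\ell\rangle-P(\bar y^\ell)|\le3/g^2.\tag{5}$$

Thus each stage evaluates the system at an assignment chosen by the boundary condition. The next lemma shows that the gaps of the stages multiply.

**Lemma 3.** *Let $\chi^1,\dots,\chi^t\in[-1,1]^M$, and define $w^\ell$ as above. If $|\langle\chi^\ell\rangle|\le2/g$ for all $\ell$, then $|\langle w^t\rangle|\le2(3/g)^t$. If $\langle\chi^\ell\rangle\ge1/4$ for all $\ell$, then $\langle w^t\rangle\ge8^{-t}$.*

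A stage attenuates the signal by $\theta^{O(\log g)}$, regardless of $M$. We can therefore afford $\log M/\log g$ stages while $\varepsilon$ stays inverse-polynomial. This gives the reduction behind Theorem 1 and Theorem 2(2).

**Proposition 2.** *There are absolute constants $C_2,C_3$ with the following property. Suppose that $\mathcal E$ has $M$ terms, $M$ is sufficiently large, $R\ge1$, and $(C_2R)^{240/s}\le g\le M$. In polynomial time we can construct a model in $\mathcal I(3,c)$ with at least $M$ nodes, a region $\alpha_0$ and $\varepsilon\ge M^{-C_3/s}$ such that:*

1. *if $\operatorname{val}(\mathcal E)\le1/g$, then $\operatorname{err}(\alpha_0)\le\varepsilon$;*
2. *if $\operatorname{val}(\mathcal E)\ge1/2$, then every region with at most $R|\alpha_0|$ nodes has certified error greater than $M^{1/3}\varepsilon$.*

## 5 Sensitivity Bound and Expansion by Sets

We now show that the exponents $s$ and $s^2$ are attained. Let $\mu\in\mathcal I(d,c)$ with $c\le(ed)^{-2}$, and put
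$$m=\lceil2s\log(1/\varepsilon)\rceil.$$
For larger $c\le1/2$, the number $s$ is bounded below in terms of $d$, and the ball of Chen et al. (2017) already has ratio $\varepsilon^{-O(s^2)}$.

**Lemma 4.** *There are a family $\mathcal Q$ of at most $2^{dm}$ sets, each with at most $dm$ nodes, and a function $F=\sum_{Q\in\mathcal Q}F_Q$ on pinnings of subsets of $V\setminus\{i\}$, such that $F_Q(\tau)$ depends only on the restriction of $\tau$ to $Q$ and*
$$0\le\mu(x_i=1\mid\tau)-F(\tau)\le\varepsilon.$$
*In addition, if $\alpha'$ is the set of nodes within distance $r\ge1$ of a region $\alpha$, then*
$$\operatorname{err}(\alpha')\le d\,|\alpha|\,c^{r/2}\operatorname{err}(\alpha).\tag{6}$$

Let $\mathcal S$ consist of all subsets of the sets $Q\setminus\{i\}$, for $Q\in\mathcal Q$. The *sensitivity* of $S\in\mathcal S$ is
$$\operatorname{sens}(S)=\max_{\tau\in\{\pm1\}^S}|F(\tau)-F(\emptyset)|,$$
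and our error bound is
$$U(\alpha)=\varepsilon+2\cdot6^{dm}\max\{\operatorname{sens}(S):S\in\mathcal S,\ S\cap\alpha=\emptyset\}.$$
This bound detects cancellation because it uses the net effect of each pinning. The corresponding expansion rule adds a whole sensitive set at each step.

**Algorithm 1: Expansion by sensitive sets**

1. Initialize $\alpha_1=\{i\}$.
2. While some $S\in\mathcal S$ is disjoint from $\alpha_1$ and has $\operatorname{sens}(S)>2\varepsilon$, add $S$ to $\alpha_1$.
3. Let $\alpha_2$ be the set of nodes within distance $r=\lceil12dms\rceil$ of $\alpha_1$.

**Theorem 3.** *There is a constant $B$, depending only on $d$, such that:*

1. *$\operatorname{err}(\alpha)\le U(\alpha)\le O(\varepsilon^{-Bs})\,(\operatorname{err}(\alpha)+\varepsilon)$ for every region $\alpha$;*
2. *$|\alpha_1|\le dm\,K(\varepsilon)$ and $\operatorname{err}(\alpha_1)=O(\varepsilon^{1-Bs})$;*
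3. *$|\alpha_2|=O(\varepsilon^{-Bs^2})\,K(\varepsilon)$ and $\operatorname{err}(\alpha_2)\le\varepsilon$.*

*The implied constants depend only on $d$ and $c$.*

Part 1 matches Corollary 1(1), and part 3 matches Theorem 2(2). The theorem also explains the square in the second exponent. An efficient bound loses a factor $\varepsilon^{-\Theta(s)}$ in accuracy, and recovering a factor $G$ in accuracy by thickening the region costs a factor $G^{O(s)}$ in size.

The bound can be computed from the local data alone. First delete the edges inside $\beta$ and put sufficiently large fields on $\beta$. This keeps the model in $\mathcal I(d,c)$ and leaves $\operatorname{err}(\alpha)$ unchanged.

### Computational Complexity

The proof of Lemma 4 expresses each $F(\tau)$ as a sum of at most $(2^d+1)^{dm}$ explicit products. At most $6^{dm}$ pinnings have to be examined. Both $U(\alpha)$ and Algorithm 1 therefore take $\varepsilon^{-O(s)}$ operations on real numbers and adjacency lists, independently of $n$. A precision of $O(\log(1/\varepsilon))$ bits suffices, because an additional error of order $\varepsilon$ in the computed sensitivities only changes constants.

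## 6 Conclusion

We have identified the polynomial-time limits of the two steps of localized inference. For bounding the error of a region, the unavoidable loss is $\varepsilon^{-\Theta(s)}$, assuming P $\ne$ NP. For choosing the region, it is $\varepsilon^{-\Theta(s^2)}$ under Hypothesis 1, compared with $\varepsilon^{-\Theta(s)}$ for Dobrushin's bound.

We have not determined the constants in these exponents. Under the worst-case assumption of Theorem 2(1), our lower bound on the size ratio is slightly smaller than polynomial. Our hard models also rely on couplings of both signs, so ferromagnetic models may admit better guarantees.

## Appendix

### Proof of Proposition 1

Take a four-cycle $i,j,v,j'$, and join $v$ to the root of a complete binary tree of height $\lceil\log(1/\varepsilon)\rceil$. All fields are zero. The edge $j'v$ has coupling $-c/3$, and every other edge has coupling $c/3$. Let $u=\tanh(c/3)\ge c^3$. Summing out $x_j$ and $x_{j'}$ gives a factor proportional to
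$$(1+u^2x_ix_v)(1-u^2x_ix_v)=1-u^4.$$
Hence $\operatorname{err}(\{i,j,j'\})=0$.

With zero fields, the dropping-out bound depends only on the absolute values of the couplings, because each of its ingredients is a maximum over the signs of neighboring spins. It is therefore at least half the certified error of the same region in the model with all couplings positive.

A region with $k\le1/\varepsilon$ nodes misses a tree node $v'$ within distance $\log k+2$ of $v$. In the positive model, (1) shows that its certified error is at least
$$\mathbb E[x_ix_{v'}]=\frac{2u^2}{1+u^4}\,u^{\operatorname{dist}(v,v')}\ge u^{\log k+4}\ge(16k)^{-3/s}.$$
This exceeds $2\varepsilon$ when $k<(2\varepsilon)^{-s/3}/16$. ∎

### Proof of Lemma 1

We express the conditional law of each gate as an Ising weight, up to a constant factor. Let $u=c/4$, so that $c^3\le u\le1/8$ and $\operatorname{artanh}u\le c/3$.

*Product gate.* Call its three spins $x_1,x_2,x_3$, and write
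$$\pi_1=x_1+x_2+x_3,\qquad \pi_2=x_1x_2+x_1x_3+x_2x_3,\qquad \pi_3=x_1x_2x_3.$$
Attach a hidden spin with field $-1$ to all three, with coupling $u^2$. Summing it out contributes $2\exp\varphi(-1+u^2\pi_1)$, where $\varphi=\ln\cosh$. By symmetry,
$$\varphi(-1+u^2\pi_1)=\gamma_0+\gamma_1\pi_1+\gamma_2\pi_2+\gamma_3\pi_3.$$
Each $\gamma_k$ is an iterated central difference. It therefore equals $u^{2k}$ times an average of $\varphi^{(k)}$ over points of $[-1-3u^2,-1+3u^2]\subset[-1.05,-0.95]$. On this interval $0<\varphi''\le1$ and $1/2\le\varphi'''\le1$. Thus
$$0<\gamma_2\le u^4,\qquad u^6/2\le\gamma_3\le u^6.$$

Fields $-\gamma_1$ on the three spins cancel the linear term. To cancel the quadratic term, add a triangle of hidden spins with couplings $\operatorname{artanh}\omega$, and join its $p$-th corner to $x_p$ with coupling $\operatorname{artanh}u$. Summing out the triangle gives a factor proportional to
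$$1+\omega^3+u^2(\omega+\omega^2)\pi_2\ \propto\ 1+\zeta\pi_2,\qquad \zeta=\frac{u^2\omega}{1-\omega+\omega^2}.$$
Since $\pi_2\in\{3,-1\}$, we need $(1+3\zeta)/(1-\zeta)=e^{-4\gamma_2}$. At $\omega=0$ the left side is $1$. At $\omega=-u$ we have $\zeta\le-u^3/2$, so the left side is at most $e^{3\zeta}\le e^{-4u^4}$. A solution $\omega\in[-u,0]$ therefore exists.

The total weight is now proportional to $e^{\gamma_3\pi_3}$, and hence to $1+\theta\pi_3$, where
$$\theta=\tanh\gamma_3\in[u^6/4,u^6]\subseteq[c^{20},2^{-18}].$$
This is the product gate.

*Copy gate.* Use one edge with coupling $\pm\gamma_3$.

*Average gate.* Use $J_{vj}=J_{vk}=\gamma_3/2$ and $J_{jk}=-\frac12\ln\cosh\gamma_3$. The last coupling makes the sum over $x_v$ independent of $(x_j,x_k)$. The conditional mean is $\tanh(\gamma_3(x_j+x_k)/2)=\theta(x_j+x_k)/2$.

Each two-input gadget contributes two edges at each of its three visible spins, and hidden spins have degree three. The wiring rules then give maximum degree three. All couplings have absolute value at most $c/3$. ∎

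**Rounding.** The parameters form a finite set of real numbers that depend only on $c$ and can be computed efficiently to any precision. Changing the parameters by a total of $\delta$ multiplies every conditional probability by a factor in $[e^{-2\delta},e^{2\delta}]$. In the reductions we round all parameters toward zero, keeping $O(\log(n/\varepsilon))$ bits, so that every certified error changes by at most $\varepsilon/4$.

### Proof of Lemma 2

The nodes on the chosen levels have disjoint sets of ancestors and mean zero, so they are independent and uniform. Their ancestors affect the later gates only through them. Conditioning on some of these nodes therefore leaves the others independent and uniform, and it does not change the law of any later gate given its parents. The same holds when the pinned values are drawn independently.

Means pass through copy and average gates by linearity. The two operands of a product gate have disjoint sets of ancestors, because different positions use different variables and different stages use different control trees. The operands are thus independent, and their means multiply.

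The root of control tree $o$ in stage $\ell$ has mean $\theta^{2(q+L_\ell)}y^\ell_o$. Step 2 applies $\theta^{3q+1}H$, and step 3 multiplies three such values. Step 4 applies $\theta^{3q+1}A_M$ to the previous results and multiplies once more. Each stage therefore contributes $\theta^{6L_\ell}$ and a fixed power $\theta^{O(q)}$, the same for every term. The final tree averages the results and contributes $\theta^{2\lceil\log M\rceil}M2^{-\lceil\log M\rceil}$. This proves (4).

For (5), apply (2) to the occurrences of each variable in position $p$. The Cauchy–Schwarz inequality gives
$$\frac1M\sum_e\big|(Hy^\ell)_{(e,p)}-\bar y^\ell_{e_p}\big|\le g^{-2}.$$
All factors in $\chi^\ell_e$ lie in $[-1,1]$, so replacing them one at a time proves (5). ∎

We record two consequences. First, the unconditioned mean of $x_i$ is zero. By (1), a pinning outside $\alpha$ that gives $x_i$ mean $\xi$ shows that $\operatorname{err}(\alpha)\ge|\xi|/2$. Second, a boundary condition outside $\alpha_0$ acts only through the level-$q$ nodes. Hence
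$$\operatorname{err}(\alpha_0)\le\Lambda\max|\langle w^t\rangle|,\tag{7}$$
where the maximum is over all $y^1,\dots,y^t$ with entries in $[-1,1]$.

### Proof of Lemma 3

Let $a_\ell=\langle w^\ell\rangle$, and let $n_\ell$ be the root mean square of the entries of $w^\ell$. By (2), the vector $A_Mw^{\ell-1}-a_{\ell-1}\mathbf 1$ has root mean square at most $n_{\ell-1}/g^2$. Therefore
$$|a_\ell-\langle\chi^\ell\rangle a_{\ell-1}|\le n_{\ell-1}/g^2,\qquad n_\ell\le|a_{\ell-1}|+n_{\ell-1}/g^2.$$

In the first case, these inequalities give
$$|a_\ell|+\frac{n_\ell}{g}\le\frac3g\Big(|a_{\ell-1}|+\frac{n_{\ell-1}}{g}\Big),$$
and $|a_0|+n_0/g\le2$.

In the second case, we show by induction that $a_\ell>0$ and $n_\ell\le16a_\ell$. This holds for $\ell=0$. If it holds for $\ell-1$, then
$$a_\ell\ge\Big(\frac14-\frac{16}{g^2}\Big)a_{\ell-1}\ge\frac{a_{\ell-1}}8,\qquad n_\ell\le2a_{\ell-1}\le16a_\ell.$$
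Hence $a_t\ge8^{-t}$. ∎

### Proof of Proposition 2

Take
$$C_2=18C_1,\qquad t=\lceil\log M/\log g\rceil,\qquad L=\lceil\log(9C_1Rt)\rceil.$$
Then $M\le g^t\le M^2$ and $tq=O(\log M)$, and the model has polynomial size. Let $\varepsilon$ be a rational number between $4\Lambda(3/g)^t$ and $8\Lambda(3/g)^t$. Since $\theta\ge2^{-20/s}$, we have $M^{-C_3/s}\le\varepsilon\le1/2$ for an absolute constant $C_3$.

Suppose that $\operatorname{val}(\mathcal E)\le1/g$. By (5), $|\langle\chi^\ell\rangle|\le2/g$ for every choice of $y^\ell$. Lemma 3 and (7) give $\operatorname{err}(\alpha_0)\le\varepsilon/2$ before rounding. This proves part 1.

Now suppose that a sign vector $z$ has $P(z)\ge1/2$, and let $\alpha$ be any region with $|\alpha|\le R|\alpha_0|$. Let $k_\ell$ be the number of nodes of $\alpha$ in the control trees of stage $\ell$. Let $L_\ell\ge0$ be the least integer with
$$k_\ell\le M2^{q+L_\ell}/4.$$
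Then $2^{L_\ell}\le1+8k_\ell/(M2^q)$, so (3) gives $\sum_\ell2^{L_\ell}\le9C_1Rt$. It follows that $L_\ell\le L$. By concavity of the logarithm,
$$\sum_\ell L_\ell\le t\log(9C_1R).$$

In stage $\ell$, pin each node at level $q+L_\ell$ of tree $(e,p)$ to $z_{e_p}$, unless that node lies in $\alpha$. Let $\phi_o$ be the fraction of this level of tree $o$ that lies in $\alpha$. Then $\sum_o\phi_o\le M/4$, and
$$(Hy^\ell)_{(e,p)}=z_{e_p}\big(1-(H\phi)_{(e,p)}\big).$$
Since $H$ is doubly stochastic,
$$\langle\chi^\ell\rangle\ge P(z)-\frac1M\sum_o\phi_o\ge\frac14.$$

Lemmas 2 and 3 now give, before rounding,
$$\operatorname{err}(\alpha)\ge\frac\Lambda2\,(9C_1R)^{-120t/s}\,8^{-t}\ge\frac{\varepsilon}{16}\left(\frac{g}{24(9C_1R)^{120/s}}\right)^{t}.$$
We have $24(9C_1R)^{120/s}\le(C_2R)^{120/s}\le\sqrt g$, so the right side is at least $\varepsilon\sqrt M/16$. After rounding, it still exceeds $M^{1/3}\varepsilon$ for large $M$. ∎

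### Proof of Theorem 1

Apply Proposition 2 to the systems in (H), with the constant $g=\lceil(C_2R)^{240/s}\rceil$. Repeating all terms makes $M$ as large as needed without changing the value. Since $\varepsilon\ge M^{-C_3/s}$, we have $M^{1/3}\ge\varepsilon^{-s/(3C_3)}$ and $\varepsilon\ge n^{-C_3/s}$. Take $a=1/(3C_3)$. ∎

### Proof of Theorem 2

*Part 2.* With $\eta$ from Hypothesis 1, apply Proposition 2 with $g=M^\eta$ and $R=M^{\eta s/300}$. Its conditions hold for large $M$. For $a'=\eta/(300C_3)$ we have $\varepsilon^{-a's^2}\le R$ and $\varepsilon^{1-a's}\le M^{1/3}\varepsilon$. An algorithm of the stated kind would return at most $R|\alpha_0|$ nodes when $\operatorname{val}\le M^{-\eta}$, and more than that when $\operatorname{val}\ge1/2$. This contradicts the hypothesis.

*Part 1.* In (HV) the value may be small in both cases, so a small region might cover all the variables that matter. We handle this by recursing on the terms that it covers.

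We may assume $\eta\le1/2$. Let $\mathcal E_0$ have $M_0\ge16$ terms. For a system $\mathcal E$ with $M$ terms, put $W(\mathcal E)=M\operatorname{val}(\mathcal E)$. This is an integer, and it is subadditive when the terms are partitioned. Deleting all terms that contain given variables cannot increase it, since this amounts to setting those variables to zero. Fix an integer threshold $T\in[1,M_0]$.

We describe a test for a nonempty subsystem $\mathcal E$ with $M$ terms. Build the model with $t=1$ and $g=M_0$, and choose a rational $\varepsilon$ between $4\Lambda T/M$ and $8\Lambda T/M$. This number does not depend on $L$, and $M_0^{-O(1/s)}\le\varepsilon\le1/2$. In every call, the ratio of the assumed algorithm is therefore at most a common value
$$R=2^{O((\log M_0)^{1-\eta})}.$$
Here and below, constants may depend on $c$. Set
$$L=\big\lceil\log(2C_1R)+\sqrt{\log M_0}\,\big\rceil,$$
and let $\alpha$ be the region returned by the algorithm.

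If $W(\mathcal E)\le T$, then (5) and (7) give $\operatorname{err}(\alpha_0)\le\Lambda(T+1)/M\le\varepsilon/2$ before rounding. In that case $|\alpha|\le R|\alpha_0|$. So if $|\alpha|>R|\alpha_0|$, we know that $W(\mathcal E)>T$, and we *reject*.

Otherwise, let $\phi_o$ be the fraction of level $q+L$ of control tree $o$ that lies in $\alpha$. Call a variable $v$ *covered* if the average $\bar\phi_v$ of $\phi_o$ over its occurrences exceeds $1/2$. By (3), the number of occurrences of covered variables is at most
$$2\sum_o\phi_o\le2C_1RM2^{-L}\le M2^{-\sqrt{\log M_0}}.$$

Let $\mathcal E'$ consist of the terms with no covered variable. Let $z$ be optimal for $\mathcal E'$, with $z_v=0$ for covered $v$. Pin the level-$(q+L)$ nodes outside $\alpha$ independently at random. Use mean $z_v/(2(1-\bar\phi_v))\in[-1,1]$ in the trees of an uncovered variable $v$, and mean zero in the other trees. Then $\bar y=z/2$. Lemma 2 gives, before rounding,
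$$2\varepsilon\ge\operatorname{err}(\alpha)\ge\frac{\Lambda\theta^{6L}}{2M}\Big(\frac{W(\mathcal E')}{8}-1\Big).$$
Hence $W(\mathcal E')=O(T\theta^{-6L})$.

Split the remaining terms into three subsystems according to the first position that holds a covered variable, and apply the test recursively to each nonempty one. Each is obtained from $\mathcal E$ by setting variables to zero, and each has at most $M2^{-\sqrt{\log M_0}}$ terms.

Starting from $\mathcal E_0$, there are at most $3^{\sqrt{\log M_0}+1}$ calls. If any call rejects, then $W(\mathcal E_0)>T$. If none rejects, the subsystems $\mathcal E'$ partition $\mathcal E_0$, and
$$W(\mathcal E_0)\le3^{\sqrt{\log M_0}+1}\,O(T\theta^{-6L})=T\cdot2^{O((\log M_0)^{1-\eta})}.$$

We can check directly whether $P$ vanishes identically. If it does not, then $W(\mathcal E_0)\ge1$, and the least $T$ with no rejection approximates $W(\mathcal E_0)$ within $2^{O((\log M_0)^{1-\eta})}$. The whole procedure takes polynomial time. This contradicts (HV) with $\eta/2$ in place of $\eta$. ∎

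### Proof of Lemma 4

Run the Gibbs sampler at the negative integer times, visiting the nodes in a fixed cyclic order. An update of $v$ draws an independent uniform number in $[0,1]$. It sets $x_v=1$ exactly when this number is at most $\mu(x_v=1\mid x_{V\setminus v})$. By the definition of the Dobrushin coefficient, all possible thresholds for $v$ lie in an interval of length at most $c$. Call the update *open* if its number falls between the smallest and the largest threshold. Otherwise its result does not depend on the neighbors.

Explore backward from the last update of $i$, using a queue and a fixed order of neighbors. When an examined update is open, add to the queue the most recent earlier update of each neighbor, unless it has been queued before.

Each newly examined update is open with conditional probability at most $c$. If there are $k$ or more open updates, then $k$ of them occur among the first $1+d(k-1)\le dk$ examined. This has probability at most
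$$\binom{dk}{k}c^k\le(edc)^k\le c^{k/2}.\tag{8}$$
In particular, the exploration is almost surely finite.

The exploration does not depend on any pinning. Given a pinning $\tau$, evaluate the examined updates in time order, letting pinned nodes keep their prescribed values. The resulting $x_i$ agrees with the pinned Gibbs sampler started at any sufficiently early time. That chain is ergodic, so $x_i$ has law $\mu(x_i\mid\tau)$.

Let $F_Q(\tau)$ be the probability that fewer than $m$ examined updates are open, the set of visited nodes is $Q$, and the result is $+1$. It depends on $\tau$ only through its restriction to $Q$. By (8), the omitted probability is at most $c^{m/2}\le\varepsilon$.

A retained exploration examines at most $dm$ updates, and it is determined by which of them are open. This gives the bounds on $\mathcal Q$. The thresholds at a node divide $[0,1]$ into at most $2^d+1$ intervals. We can therefore compute $F(\tau)$ by enumerating the interval used in each examined update.

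For (6), use the same random numbers under two boundary conditions outside $\alpha'$. There are at most $d|\alpha|$ nodes outside $\alpha$ that are adjacent to it. Each receives the same value in both systems unless its own exploration travels distance at least $r$, which requires $r$ open updates. By (8), the two joint laws of these nodes are within total variation distance $d|\alpha|c^{r/2}$. The conditional probability of $x_i=1$ given these nodes varies over an interval of length $\operatorname{err}(\alpha)$, and (6) follows. ∎

### Proof of Theorem 3

*Part 1.* By (1) and Lemma 4,
$$\operatorname{sens}(S)\le\operatorname{err}(\alpha)+\varepsilon\qquad\text{whenever }S\cap\alpha=\emptyset.\tag{9}$$
Since $6^{dm}\le6^d\varepsilon^{-6ds}$, this gives the upper bound on $U(\alpha)$.

For the lower bound, let $Y$ be the maximum in the definition of $U(\alpha)$. Fix an assignment $\sigma$ to $\beta$, and for $S\subseteq\beta$ put
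$$f(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}F(\sigma_{S'}).$$
The contribution of $F_Q$ to $f(S)$ cancels unless $S\subseteq Q$. So $f$ is supported on $\mathcal S$. This family is closed under taking subsets, which gives $|f(S)|\le2^{|S|}Y$ for nonempty $S$. By Möbius inversion,
$$|F(\sigma)-F(\emptyset)|=\Big|\sum_{S\ne\emptyset}f(S)\Big|\le Y\sum_{Q\in\mathcal Q}3^{|Q|}\le6^{dm}Y.$$
Comparing two boundary conditions and using Lemma 4 gives $\operatorname{err}(\alpha)\le\varepsilon+2\cdot6^{dm}Y=U(\alpha)$.

*Part 2.* Let $\alpha^*$ attain $K(\varepsilon)$. By (9), every set added in step 2 meets $\alpha^*$. These sets are pairwise disjoint and avoid $i$, so there are at most $K(\varepsilon)-1$ of them. Hence $|\alpha_1|\le dmK(\varepsilon)$. When the loop stops, part 1 gives
$$\operatorname{err}(\alpha_1)\le5\cdot6^{dm}\varepsilon.$$

*Part 3.* The set $\alpha_1$ lies in the union of $\mathcal Q$, so $|\alpha_1|\le dm2^{dm}$. Our choice of $r$ gives $c^{r/2}\le2^{-6dm}$. By (6),
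$$\operatorname{err}(\alpha_2)\le5d^2m\,12^{dm}\,2^{-6dm}\,\varepsilon\le\varepsilon,$$
where we used $5d^2m\le4^{dm}$ for $d\ge3$.

Finally, $|\alpha_2|\le d^{r+1}dmK(\varepsilon)$. Here $r\le24ds^2\log(1/\varepsilon)+12d+1$, and $m=O(\varepsilon^{-s^2})$. All three parts therefore hold with $B=24d\log d+1$. ∎
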